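# On a sharp lower bound for the expected number of facets of spherically symmetric random polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V_N$ and $F_N$ count the vertices and facets of the convex hull of $N\ge d+1$ i.i.d. samples from a spherically symmetric distribution on $\mathbb R^d$, $d\ge2$, with no atom at the origin. We prove that
$$\mathbb E[F_N]-F_N^*\ \ge\ 2^{d-2}\big(\mathbb E[V_N]-V_N^*\big)\ \ge\ 0,$$
where $V_N^*\to2d$ and $F_N^*\to2^d$ are explicit and distribution-free. The classical lower bound theorem has slope $d-1$. For every $N\ge d+2$, the point $(V_N^*,F_N^*)$ and the slope through it are optimal. The inequality follows from a positivity theorem: after a distribution-free correction, the expected face numbers satisfy all of Gal's inequalities for flag spheres, although the hull need not be flag. For $d\ge4$, central symmetry does not suffice. As an application, we find the optimal constant when $\mathbb E[F_N]$ is used to bound the probability that a new sample falls outside the hull.

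## 1. Introduction

Let $\mathrm H_N$ be the convex hull of i.i.d. spherically symmetric points $X_1,\dots,X_N$ in $\mathbb R^d$, with $V_N$ vertices and $F_N$ facets. We ask how small $\mathbb E[F_N]$ can be in comparison with $\mathbb E[V_N]$.

The question comes from Zhao, Tong and Huang [22]. Continuing work of Carnal [5] and Dwyer [8], they expressed $\mathbb E[F_N]$ through the radial distribution and found its asymptotics for three families of tails. Their application concerns $p_{N,d}=\mathbb P(X_{N+1}\notin \mathrm H_N)$, which equals $\mathbb E[V_{N+1}]/(N+1)$ by Efron's identity [9]. They left open how $\mathbb E[F_N]$ and $\mathbb E[V_N]$ are related in general, and passed from one to the other by Barnette's lower bound theorem [3]:
$$F_N\ge(d-1)V_N-(d+1)(d-2).\tag{1}$$

As a pointwise statement, (1) cannot be improved, since a Gaussian sample attains equality with positive probability. We show that in expectation the slope $d-1$ can be replaced by $2^{d-2}$, for every spherically symmetric distribution and every $N\ge d+1$. The polynomial tails of [22] show that this slope is optimal at the extreme point $(V_N^*,F_N^*)$.

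Section 3 refines the integration formula of [22] and states the positivity theorem behind the bound. Section 4 derives the inequalities for all face numbers, shows that they are sharp, and explains what survives under central symmetry. Section 5 returns to $p_{N,d}$. The main proofs are in the appendices.

We use the following notation. Throughout, $d\ge2$ and $N\ge d+1$. Unless stated otherwise, the distribution is spherically symmetric with $\mathbb P(X=0)=0$. Every hyperplane then has probability zero, so $\mathrm H_N$ is almost surely simplicial. For $X=(X^{(1)},\dots,X^{(d)})$, put
$$G(x)=\mathbb P(X^{(1)}>x),\qquad K(x)=\mathbb P\big((X^{(1)})^2+(X^{(2)})^2>x^2\big).$$
We write $\operatorname{dist}$ for the distance from the origin to the hyperplane through $X_1,\dots,X_d$.

For a simplicial $d$-polytope, $f_{m-1}$ is the number of faces with $m$ vertices, and $f_{-1}=1$. Its $h$-polynomial $\sum_i h_it^i$ is defined by $\sum_m f_{m-1}y^m=\sum_i h_iy^i(1+y)^{d-i}$. A polynomial is *$\gamma$-positive* if it equals $\sum_{j\le d/2}\gamma_jt^j(1+t)^{d-2j}$ with all $\gamma_j\ge0$.

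## 2. Related work

A centrally symmetric simplicial polytope has at least $2^d$ facets (Bárány and Lovász [2]) and satisfies $h_i\ge\binom di$ (Stanley [18]). In this class the slope of facets against vertices is still $d-1$.

The slope $2^{d-2}$ belongs to the theory of flag spheres, whose minimal non-faces all have two elements; see Nevo [17]. Gal [10] conjectured that their $h$-polynomials are $\gamma$-positive, extending a conjecture of Charney and Davis [7] on the last coefficient. Leung and Reiner [16] proved the latter for locally convex fans. A proof of Gal's conjecture by Choi has recently been announced; see the account in [23]. These results do not apply here, because $\mathrm H_N$ need not be flag and can violate the inequalities.

Exact expected face numbers are known for beta and beta′ polytopes and the associated Poisson polyhedra (Kabluchko, Thäle and Zaporozhets [14]; Kabluchko [11]). They are also known for Gaussian points with unequal variances (Kabluchko and Schange [13]). Those works use integrals of distribution functions at imaginary arguments, and our Theorem 1 is a formula of the same kind. Chan et al. [6] proved unimodality results for the Radon partition of $d+2$ Gaussian points. We know of no earlier result on $\gamma$-positivity of expected face numbers, even for these special distributions.

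Two of our tools are classical. Counting faces along a line goes back to Bruggesser and Mani [4], and was used for random points by Wagner and Welzl [19]. The link between multiply monotone and positive definite functions is standard; see Williamson [21]. The main new step is the recursion in Lemma 3.

## 3. Integration formula

After an integration by parts, Theorem 1 of [22] reads
$$\mathbb P(\operatorname{dist}>x)=\int_{\mathbb R}K\big(\sqrt{x^2+v^2}\big)^d\,\frac{x\,dv}{\pi(x^2+v^2)}.\tag{2}$$
To count faces of every dimension we need one more statistic. Fix a unit vector $e$, write $e=\sum_{i=1}^d a_iX_i$, and let $J$ be the number of negative $a_i$. Define
$$H(x,t)=\mathbb E\big[t^J\,\mathbf 1\{\operatorname{dist}>x\}\big].$$
Changing the signs of all the $X_i$ preserves $\operatorname{dist}$ and replaces $J$ by $d-J$. Hence there are unique real numbers $\Gamma_j(x)$ with
$$H(x,t)=\sum_{0\le j\le d/2}\Gamma_j(x)\,t^j(1+t)^{d-2j}.$$

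**Definition 1.** A probability distribution is a *Gaussian combination* if it equals $\int\mathcal N(0,b^{-2}I_d)\,\nu(db)$ for a finite signed measure $\nu$ on $(0,\infty)$. It is *elementary* if $\nu$ has finite support.

For a Gaussian combination and $1\le l\le d$, let $g_l(|y|^2)$ be the density of the first $l$ coordinates. Put $g_0(z)=K(\sqrt z)$ and, with a real parameter $s$,
$$u(v,\eta)=g_0(\eta+v^2)+2is\int_0^v g_1(\eta+v^2-y^2)\,dy.\tag{3}$$

**Theorem 1.** *For a Gaussian combination, $x>0$, $t\ge0$ and $s=(1-t)/(1+t)$,*
$$H(x,t)=\Big(\frac{1+t}2\Big)^d\int_{\mathbb R}u(v,x^2)^d\,\frac{x\,dv}{\pi(x^2+v^2)}.\tag{4}$$

At $t=1$ this is (2). The integrand in (4) is complex, so the next theorem cannot be read off from it.

**Theorem 2.** *For every spherically symmetric distribution with no atom at the origin, $\Gamma_j(x)\ge0$ for all $x\ge0$ and $0\le j\le d/2$.*

The proofs are in Appendices A and B.

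## 4. Three distribution families

For $0\le m\le d$, define
$$r_m=\binom Nm2^{m+1-N}\sum_{i=0}^{d-m-2}\binom{N-m-1}{i},\qquad f^*_{m-1}=r_m+2^m\binom dm(1-r_0),$$
where empty sums are zero. In particular, put
$$V_N^*=f_0^*=r_1+2d(1-r_0),\qquad F_N^*=f^*_{d-1}=2^d(1-r_0).$$
For fixed $d$, each $r_m$ tends to zero exponentially in $N$. So the numbers $f^*_{m-1}$ tend to the face numbers of the cross-polytope. The theorems and the proposition of this section are proved in Appendix C.

### 4.1. Spherically symmetric distributions

**Theorem 3.** *For every spherically symmetric distribution with no atom at the origin and every $N\ge d+1$, there are $\gamma_1,\dots,\gamma_{\lfloor d/2\rfloor}\ge0$ such that*
$$\sum_{m=0}^d\big(\mathbb E[f_{m-1}(\mathrm H_N)]-f^*_{m-1}\big)y^m=\sum_{1\le j\le d/2}\gamma_j\,(y+y^2)^j(1+2y)^{d-2j}.\tag{5}$$
*Moreover, for every $n\ge d$, the expected $h$-polynomial of $\mathrm S_n=\operatorname{conv}(\pm X_1,\dots,\pm X_n)$ is $\gamma$-positive.*

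The polynomial $(y+y^2)^j(1+2y)^{d-2j}$ is the face polynomial corresponding to the $h$-polynomial $t^j(1+t)^{d-2j}$. Thus (5) says that the numbers $\mathbb E[f_{m-1}(\mathrm H_N)]-r_m$ satisfy Gal's inequalities.

Let $\lambda_m$ be the coefficient of $y^m$ in $(y+y^2)(1+2y)^{d-2}$.

**Corollary 1.** *Under the assumptions of Theorem 3, for $1\le m\le d$,*
$$\mathbb E[f_{m-1}(\mathrm H_N)]-f^*_{m-1}\ \ge\ \lambda_m\big(\mathbb E[V_N]-V_N^*\big)\ \ge\ 0.\tag{6}$$
*In particular,*
$$\mathbb E[F_N]-F_N^*\ge2^{d-2}\big(\mathbb E[V_N]-V_N^*\big)\qquad\text{and}\qquad\frac{\mathbb E[F_N]}{\mathbb E[V_N]}\ge\frac{F_N^*}{V_N^*}.\tag{7}$$

*Proof.* The coefficient of $y$ in (5) gives $\gamma_1=\mathbb E[V_N]-V_N^*$. Dropping the terms with $j\ge2$ gives (6). Finally, $\lambda_d=2^{d-2}\ge 2^d/(2d)\ge F_N^*/V_N^*$, which gives (7). ∎

### 4.2. Distributions with polynomial tails

Consider the multivariate $t$-distribution with $k>0$ degrees of freedom, which is Example 1 of [22]. After scaling, its density is proportional to $(1+|x|^2)^{-(d+k)/2}$.

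**Theorem 4.** *Fix $d\ge 2$ and $N\ge d+2$. There is a constant $A_{N,d}>0$ such that, for the $t$-distribution and $1\le j\le d/2$,*
$$\gamma_j\sim A_{N,d}\binom d{2j}\frac{(\pi k)^{2j}}{2j+1}\qquad\text{as }k\to0^+.$$
*Consequently, $f^*_{m-1}$ is the infimum of $\mathbb E[f_{m-1}(\mathrm H_N)]$ over spherically symmetric distributions with no atom at the origin. None of the constants $\lambda_m$, $2^{d-2}$ and $F_N^*/V_N^*$ in (6) and (7) can be increased.*

So the first inequality in (7) is the steepest valid line through $(V_N^*,F_N^*)$. We do not determine the least value of $\mathbb E[F_N]$ when $\mathbb E[V_N]$ is prescribed and large.

**Example 1.** By [14, Theorem 1.21], the expected face numbers for the $t$-distribution converge, as $N\to\infty$, to those of the convex hull of a Poisson process with intensity $|x|^{-d-k}$. By Theorem 3, the expected $h$-polynomial of this polytope is $\gamma$-positive. For $k=1$ it is dual to the zero cell of the isotropic Poisson hyperplane tessellation. For $k=d$ it is dual to the typical Poisson–Voronoi cell [14, Section 1.6].

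When $d=4$ and $k=1$, the formulas of [11] give on average $5\pi^2-3\pi^4/8\approx12.82$ vertices and $3\pi^4/8\approx36.53$ facets. The lower bound for the facets is about $35.28$ from (7), and about $28.46$ from (1).

### 4.3. Centrally symmetric distributions

Under central symmetry the point $(V_N^*,F_N^*)$ remains extremal, but the exponential slope is lost.

**Proposition 1.**

(a) *If $X$ and $-X$ have the same distribution and every hyperplane has probability zero, then $\mathbb E[f_{m-1}(\mathrm H_N)]\ge f^*_{m-1}$ for all $m$ and all $N\ge d+1$.*

(b) *For each integer $M\ge d$, there are such distributions and arbitrarily large $N$ for which $(\mathbb E[V_N],\mathbb E[F_N])$ is arbitrarily close to $\big(2M,\ 2^d+(d-1)(2M-2d)\big)$.*

By (b), both inequalities in (7) fail for centrally symmetric distributions when $d\ge4$.

Part (a) reduces to Stanley's theorem through an identity between $\mathrm H_N$ and the hulls $\mathrm S_n$. An analogous identity for facets of Poisson hulls appears in [12, Section 2.4.5]. Related planar bounds for centrally symmetric point sets are in [1].

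## 5. Sample complexity in data interpolation

In [22], a new sample is said to be interpolated if it lies in $\mathrm H_N$. The sample sizes given there rest on the estimate $p_{N,d}\le\mathbb E[F_N]/(dN)$ for $N\gg d$. Efron's identity, Corollary 1 and Theorem 4 give the sharp form of this estimate.

**Corollary 2.** *For every spherically symmetric distribution with no atom at the origin and every $N\ge d+1$,*
$$V^*_{N+1}\ \le\ (N+1)\,p_{N,d}\ \le\ V^*_{N+1}+\frac{\mathbb E[F_{N+1}]-F^*_{N+1}}{2^{d-2}}\ \le\ \frac{V^*_{N+1}}{F^*_{N+1}}\,\mathbb E[F_{N+1}].$$
*For the $t$-distribution, all four expressions have the same limit as $k\to0^+$.*

The probability that $X_1,\dots,X_d$ span a facet decreases with $N$, so $\mathbb E[F_{N+1}]\le\frac{N+1}{N+1-d}\,\mathbb E[F_N]$. Taking the extrema over the distributions in Corollary 2, we obtain for fixed $d$
$$\lim_{N\to\infty}\ \inf\ Np_{N,d}=2d,\qquad\lim_{N\to\infty}\ \sup\ \frac{Np_{N,d}}{\mathbb E[F_N]}=\frac d{2^{d-1}}.$$
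Thus the optimal constant is $d/2^{d-1}$. It is smaller than $1/d$ for $d\ge7$, and exponentially so as $d$ grows. For $d\le6$, the constant $1/d$ is too small to hold for all distributions.

For a polynomial tail of index $k>0$, [22, Theorem 2] gives $\mathbb E[F_N]\to C_{d,k}$. Up to a polynomial factor in $d$, this constant is $c^d$ with $c=\sqrt\pi\,k\,\Gamma(k/2)/\Gamma((k+1)/2)>2$. Corollary 2 yields
$$\limsup_{N\to\infty}Np_{N,d}\le2d-4+2^{2-d}C_{d,k},$$
which lowers the base of the exponential from $c$ to $c/2$.

## Appendix A. Proof of Theorem 1

**Lemma 1.** *Let $Y_1,\dots,Y_d,Z$ be independent standard Gaussian vectors in $\mathbb R^d$. Let $b\in(0,\infty)^d$ and $X_i=Y_i/b_i$. Then for $x>0$,*
$$\mathbb E\Big[\mathbf 1\{\operatorname{dist}>x\}\prod_i(1+s\operatorname{sgn}a_i)\Big]=e^{-x^2|b|^2/2}\,\mathbb E\Big[e^{-x|\langle b,Z\rangle|}\prod_i(1+s\operatorname{sgn}Z_i)\Big].$$

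*Proof.* By rotation invariance, we may replace $e$ by an independent standard Gaussian vector $Y_0$. Let $Y$ be the matrix with columns $Y_1,\dots,Y_d$. Then $\alpha=Y^{-1}Y_0$ has the same signs as $a$, and $\operatorname{dist}=1/|Y^{-T}b|$. It suffices to show that
$$\mathbb E\big[\phi(\alpha)\mathbf 1\{|Y^{-T}b|<1/x\}\big]=e^{-x^2|b|^2/2}\,\mathbb E\big[\phi(Z)e^{-x|\langle b,Z\rangle|}\big]\tag{8}$$
for all $b\ne0$ and all bounded measurable $\phi$ that are invariant under positive scaling. Multiplying $Y$ on the right by an orthogonal matrix and rescaling $x$, we may assume $b=(1,0,\dots,0)$.

Let $M$ have columns $Y_2,\dots,Y_d$, and let $\mathbf n$ be a unit normal to their span. For $l=0,1$, write $Y_l=\zeta_l\mathbf n+M\beta_l$. The pair $(\zeta_0,\zeta_1)=R(\cos\theta,\sin\theta)$ is standard Gaussian and independent of $(M,\beta_0,\beta_1)$. With $\varepsilon=\operatorname{sgn}\sin\theta$,
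$$\frac1{|Y^{-T}b|}=R|\sin\theta|,\qquad\alpha=\frac{(\varepsilon\cos\theta,\ \beta)}{|\sin\theta|},\qquad\beta=\varepsilon(\beta_0\sin\theta-\beta_1\cos\theta).$$
Given $M$, the vectors $\beta_0,\beta_1$ are i.i.d. centered Gaussian. So $\beta$ is independent of $(R,\theta)$ and has the law of $\beta_0$.

This law is spherically symmetric in $\mathbb R^{d-1}$. The first coordinate of $\beta_0$ is $\langle Y_0,w\rangle/|w|^2$, where $w$ is the component of $Y_2$ orthogonal to $Y_3,\dots,Y_d$. The length $|w|$ has the $\chi_2$ distribution. A spherically symmetric law is determined by one coordinate. Hence we may write $\beta=Z'/R'$, where $Z'$ is standard Gaussian, $R'$ is $\chi_2$, and $Z',R',R,\theta$ are independent.

Now $R'(\varepsilon\cos\theta,|\sin\theta|)$ has the law of $(Z_1,|Z_0|)$ for independent standard normal variables $Z_0,Z_1$. Moreover, $\alpha$ is a positive multiple of $Z=(Z_1,Z')$. Integrating over $R$, the left side of (8) becomes
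$$\mathbb E\big[\phi(Z)e^{-x^2/(2\sin^2\theta)}\big]=e^{-x^2/2}\,\mathbb E\big[\phi(Z)e^{-x^2Z_1^2/(2Z_0^2)}\big].$$
The identity $\mathbb E[e^{-c^2/(2Z_0^2)}]=e^{-|c|}$ gives (8). ∎

*Proof of Theorem 1.* For $\mathcal N(0,b^{-2}I_d)$ with scalar $b>0$, we have $g_0(z)=e^{-b^2z/2}$ and $g_1(z)=b\,e^{-b^2z/2}/\sqrt{2\pi}$. The function (3) is then
$$u_b(v,\eta)=e^{-b^2\eta/2}\,\mathbb E\big[(1+s\operatorname{sgn}Z_1)e^{ivbZ_1}\big].\tag{9}$$
Indeed, both sides solve $\partial_vu=-b^2vu+2is\,g_1(\eta)$ with $u(0,\eta)=g_0(\eta)$.

Since $e^{-x|w|}=\int e^{ivw}\frac{x\,dv}{\pi(x^2+v^2)}$, the right side of Lemma 1 equals
$$\int_{\mathbb R}\prod_iu_{b_i}(v,x^2)\,\frac{x\,dv}{\pi(x^2+v^2)}.$$
Integrate each $b_i$ against $\nu$. Fubini's theorem applies because $|u_b|\le2$ for $|s|\le1$. Finally, use $t^J=\big(\frac{1+t}2\big)^d\prod_i(1+s\operatorname{sgn}a_i)$. ∎

## Appendix B. Proof of Theorem 2

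Assume first that the distribution is elementary, and let $|s|\le1$. Each $g_l$ is a nonnegative finite linear combination of decaying exponentials. By (9), $|u(v,\eta)|\le Ce^{-c\eta}$ for some $C,c>0$. Integrating out two coordinates gives $g_l(z)=\pi\int_z^\infty g_{l+2}$, so
$$g_l'=-\pi g_{l+2}\qquad(0\le l\le d-2).\tag{10}$$

Put $q=\lfloor(d-1)/2\rfloor$. Let $\mathcal C$ be the class of smooth functions $\omega$ on $[0,\infty)$ such that $\omega(z)=O(1/z)$ as $z\to\infty$ and
$$(-1)^l\omega^{(l)}\ge0\qquad(0\le l\le q).$$
The class is closed under shifts $\omega\mapsto\omega(\cdot+\tau)$ with $\tau\ge0$. By the Leibniz rule it is also closed under products. By (10), it contains $g_0$ and $g_1$.

For $\omega\in\mathcal C$, $\eta\ge0$ and integers $n\ge0$, define
$$I_n(\omega,\eta)=\int_{\mathbb R}\omega(v^2)\,u(v,\eta)^n\,dv.$$
The substitution $v\mapsto-v$ shows that this is a real even polynomial in $s$. We regard it as a polynomial in $\sigma=1-s^2$.

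**Lemma 2.** *If $n\le2q+1$, then $I_n(\omega,\eta)\ge0$ at $\sigma=0$.*

*Proof.* The case $n=0$ is clear, so let $n\ge1$. Write $\hat\omega(\xi)=\int\omega(v^2)e^{iv\xi}\,dv$.

For $l<q$, the function $(-1)^l\omega^{(l)}$ is nonnegative and nonincreasing. It tends to zero, by assumption if $l=0$ and by integrability if $l\ge1$. Therefore
$$\omega^{(l)}(z)=-\frac1\pi\int_{\mathbb R^2}\omega^{(l+1)}(z+|y|^2)\,dy.$$
It follows that $\omega(v^2)$ is the one-dimensional marginal of the nonnegative function $(-1/\pi)^q\omega^{(q)}(|y|^2)$ on $\mathbb R^{2q+1}$. That function is integrable, and its Fourier transform is $\hat\omega(|y|)$. Hence $\hat\omega(|y|)$ is continuous and positive definite on $\mathbb R^{2q+1}$, and so also on $\mathbb R^n$. The same holds for $\kappa=g_0(\eta+\cdot)\in\mathcal C$.

By (9) and linearity, at $s=1$ we have $u(v,\eta)=\pi^{-1}\int_0^\infty e^{iv\xi}\hat\kappa(\xi)\,d\xi$, and $\hat\kappa$ has Gaussian decay. Thus
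$$\pi^nI_n=\int_{(0,\infty)^n}\hat\omega\Big(\sum_i\xi_i\Big)\prod_i\hat\kappa(\xi_i)\,d\xi=\int_\Delta\int_0^\infty\hat\omega(\tau)\prod_i\hat\kappa(\tau\theta_i)\,\tau^{n-1}\,d\tau\,d\theta,$$
where $\Delta=\{\theta\in(0,\infty)^n:\sum_i\theta_i=1\}$. The inner integral is a positive multiple of
$$\int_{\mathbb R^n}\hat\omega(|y|)\prod_i\hat\kappa(\theta_i|y|)\,dy.$$
This integrand is continuous, integrable and positive definite, so its integral is nonnegative. ∎

**Lemma 3.** *Let $n\ge2$, $\omega\in\mathcal C$ and $\eta\ge0$. Put*
$$\mu(z)=2\int_0^1g_1\big(\eta+z(1-y^2)\big)\,dy,\qquad\rho=\omega\mu.$$
*Then $\rho\in\mathcal C$, and*
$$\frac{\partial}{\partial\sigma}I_n(\omega,\eta)=\binom n2\int_0^\infty g_1(\eta+\tau)\,I_{n-2}\big(\rho(\cdot+\tau),\eta+\tau\big)\,d\tau.\tag{11}$$

*Proof.* The derivatives of $\mu$ inherit their signs from those of $g_1$. Since $g_1$ decays exponentially and $1-y^2\ge1-y$, we have $\mu(z)=O(1/z)$. So $\mu,\rho\in\mathcal C$ and $\rho(z)=O(z^{-2})$.

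By (3), $\partial_su(v,\eta)=iv\mu(v^2)$. Hence
$$\partial_sI_n(\omega,\eta)=in\int_{\mathbb R}v\,\rho(v^2)\,u(v,\eta)^{n-1}\,dv.\tag{12}$$
The operator $\partial_v-2v\partial_\eta$ annihilates every function of $\eta+v^2$. So (3) also gives
$$(\partial_v-2v\partial_\eta)u=2is\,g_1(\eta).$$
Therefore $\Psi(v,\tau)=\rho(v^2+\tau)\,u(v,\eta+\tau)^{n-1}$ satisfies
$$(\partial_v-2v\partial_\tau)\Psi=2is(n-1)\,g_1(\eta+\tau)\,\rho(v^2+\tau)\,u(v,\eta+\tau)^{n-2}.$$

Integrate this over $[-L,L]\times[0,T]$, and let $T\to\infty$ and then $L\to\infty$. The right side is absolutely integrable. Since $|\Psi|\le C'(1+v^2)^{-2}e^{-c\tau}$, the only boundary term that survives is the one at $\tau=0$. We obtain
$$\int_{\mathbb R}v\,\rho(v^2)\,u(v,\eta)^{n-1}\,dv=is(n-1)\int_0^\infty g_1(\eta+\tau)\,I_{n-2}\big(\rho(\cdot+\tau),\eta+\tau\big)\,d\tau.$$
Insert this into (12) and use $\partial_s=-2s\,\partial_\sigma$. ∎

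*Proof of Theorem 2.* We claim that for $n\le d-2$, all $\omega\in\mathcal C$ and all $\eta\ge0$, the polynomial $I_n(\omega,\eta)$ has nonnegative coefficients in $\sigma$. Its constant term is nonnegative by Lemma 2, because $d-2\le2q+1$. For $n\le1$ there are no other terms. For $n\ge2$, the other coefficients are nonnegative by (11) and induction.

Fix $x>0$ and take $\omega(z)=x/(\pi(x^2+z))$, which lies in $\mathcal C$. Since $\sigma=4t/(1+t)^2$, Theorem 1 says that
$$I_d(\omega,x^2)=\sum_j2^{d-2j}\,\Gamma_j(x)\,\sigma^j.\tag{13}$$
By (11) and the claim, $\Gamma_j(x)\ge0$ for $j\ge1$. Also $\Gamma_0(x)=H(x,0)\ge0$. This settles the elementary case.

Every spherically symmetric distribution is a weak limit of distributions with continuous, compactly supported densities $g(|x|^2)$. For such $g$, the function $\varphi(y)=g(-\log y)/y$ extends to a continuous nonnegative function on $[0,1]$. Its Bernstein polynomials $\varphi_n$ are nonnegative and converge to it uniformly. Hence $e^{-|x|^2}\varphi_n(e^{-|x|^2})\to g(|x|^2)$ in $L^1(\mathbb R^d)$. After normalization, these functions are elementary densities. So the elementary distributions are weakly dense.

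If the limit has no atom at the origin, then $(\operatorname{dist},J)$ is almost surely a continuous function of $(X_1,\dots,X_d)$. Therefore $\Gamma_j(x)\ge0$ passes to the limit at every $x>0$ that is not an atom of $\operatorname{dist}$. Right-continuity extends it to all $x\ge0$. ∎

## Appendix C. Computations for the three distribution families

### C.1. Computations for spherically symmetric distributions

Let $P$ be a simplicial $d$-polytope. Assume that the vertices $x_i$ of each facet $B$ form a basis of $\mathbb R^d$, and that $e=\sum_{i\in B}a_ix_i$ with all $a_i\ne0$. Let $\langle\ell_B,x\rangle\le c_B$ be the inequality defining $B$, so that $c_B\ne0$. Put
$$J_B=\#\{i\in B:c_Ba_i<0\}.$$
Call a face, possibly empty, *exceptional* if it lies in a hyperplane that contains the line $\mathbb Re$ and has $P$ on one side. Let $R_m$ be the number of exceptional faces with $m$ vertices.

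**Lemma 4.** *Under these assumptions,*
$$\sum_mf_{m-1}(P)\,y^m=\sum_By^{J_B}(1+y)^{d-J_B}+\sum_mR_my^m.$$

*Proof.* Say that a facet $B$ *owns* a face $I\subseteq B$ if $c_Ba_i>0$ for all $i\in B\setminus I$. The faces owned by $B$ contribute $y^{J_B}(1+y)^{d-J_B}$. We show that an exceptional face has no owner and that every other face has exactly one.

Let $C_I$ be the cone of pairs $z=(\ell,c)$ such that $\langle\ell,x\rangle\le c$ on $P$, with equality on $I$. It is pointed, and its extreme rays are spanned by the vectors $z_B=(\ell_B,c_B)$ with $B\supseteq I$. Define $Tz=(\langle\ell,e\rangle,c)\in\mathbb R^2$. Then $I$ is exceptional exactly when $T$ vanishes at a nonzero point of $C_I$. For $z\in C_I$ and $B\supseteq I$,
$$\det(Tz,Tz_B)=-\sum_{i\in B\setminus I}c_Ba_i\,\big(c-\langle\ell,x_i\rangle\big).\tag{14}$$

Suppose that $B$ owns $I$. Then (14) is negative for every $z\in C_I$ off the ray of $z_B$, and $Tz_B\ne0$. So $I$ is not exceptional. By antisymmetry of the determinant, no other facet owns $I$.

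Conversely, suppose that $I$ is not exceptional. Then $T(C_I)$ is a pointed cone in the plane, so some $B\supseteq I$ satisfies $\det(Tz,Tz_B)\le0$ on $C_I$. For $i\in B\setminus I$, take $z=z_{B'}$, where $B'$ is the other facet containing $B\setminus\{i\}$. Only the $i$-th term of (14) is nonzero, so $c_Ba_i>0$. Thus $B$ owns $I$. ∎

The next computation uses only central symmetry and the assumption that hyperplanes have probability zero. Lemma 4 then applies almost surely to $\mathrm H_N$ and $\mathrm S_n$.

Wendel's theorem [20] concerns $n$ i.i.d. symmetric vectors in $\mathbb R^r$ that are almost surely in general position. It states that they lie in a closed linear half-space with probability $2^{1-n}\sum_{i=0}^{r-1}\binom{n-1}i$.

For $m\le d-2$, condition on $m$ of the samples. They span an exceptional face of $\mathrm H_N$ exactly when the other $N-m$ samples lie in a closed linear half-space after projection onto the orthogonal complement of $e$ and the chosen samples. This complement has dimension $d-1-m$. For $m\ge d-1$ there are almost surely no exceptional faces. Hence $\mathbb E[R_m]=r_m$.

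Let $W$ be the probability of the half-space that is bounded by the hyperplane through $X_1,\dots,X_d$ and does not contain the origin. Put
$$\psi(w)=(1-w)^{N-d}+w^{N-d}.$$
Given $X_1,\dots,X_d$, these points span a facet with $J_B=J$ with probability $(1-W)^{N-d}$. They span a facet with $J_B=d-J$ with probability $W^{N-d}$. The pairs $(W,J)$ and $(W,d-J)$ have the same law, so
$$\tilde h_N(t):=\mathbb E\Big[\sum_Bt^{J_B}\Big]=\binom Nd\,\mathbb E\big[t^J\psi(W)\big].\tag{15}$$
Writing $\tilde h_N(t)=\sum_i\tilde h_it^i$, Lemma 4 gives
$$\sum_m\big(\mathbb E[f_{m-1}(\mathrm H_N)]-r_m\big)y^m=\sum_i\tilde h_i\,y^i(1+y)^{d-i}.\tag{16}$$
In particular, $\tilde h_0=1-r_0$.

The origin is interior to $\mathrm S_n$, so $\mathrm S_n$ has no exceptional faces. By Lemma 4, its $h$-polynomial $h(\mathrm S_n;t)$ equals $\sum_Bt^{J_B}$. Counting facets in the same way gives
$$\mathbb E[h(\mathrm S_n;t)]=2^d\binom nd\,\mathbb E\big[t^J(1-2W)^{n-d}\big].\tag{17}$$

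*Proof of Theorem 3.* Under spherical symmetry, $W=G(\operatorname{dist})$. The function $\psi(G(x))$ is continuous and nondecreasing on $[0,\infty)$. By (15),
$$\tilde h_N(t)=\binom Nd\Big[\psi(\tfrac12)\,H(0,t)+\int_0^\infty H(x,t)\,d\psi(G(x))\Big].$$
Changing the signs of individual samples shows that $H(0,t)=2^{-d}(1+t)^d$. Therefore
$$\tilde h_N(t)=(1-r_0)(1+t)^d+\sum_{j\ge1}\gamma_jt^j(1+t)^{d-2j},\qquad\gamma_j=\binom Nd\int_0^\infty\Gamma_j(x)\,d\psi(G(x)).\tag{18}$$
Theorem 2 gives $\gamma_j\ge0$, and (16) turns (18) into (5). The same argument applies to (17), because $(1-2G(x))^{n-d}$ is also nondecreasing. ∎

### C.2. Computations for polynomial tails

*Proof of Theorem 4.* The $t$-distribution is the Gaussian combination in which $b^2$ has the $\chi^2_k$ law. It has
$$g_0(z)=(1+z)^{-k/2},\qquad g_1(z)=c_k(1+z)^{-(k+1)/2},\qquad c_k=\frac1{\mathrm B(k/2,1/2)}\sim\frac k2.$$
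Put $v=x\tan\theta$ and $R=\sqrt{1+x^2+v^2}$. The measure in (4) becomes $d\theta/\pi$ on $(-\pi/2,\pi/2)$, and
$$u(v,x^2)=R^{-k}(1+is\Lambda),\qquad\Lambda=2c_k\int_0^{v/R}(1-y^2)^{-(k+1)/2}\,dy.$$
For $k\le1/2$, we have $|\Lambda|\le Ck$ with an absolute constant $C$. Expanding (4) with $-s^2=\sigma-1$, as in (13), gives
$$\Gamma_j(x)=2^{2j-d}\sum_{l\ge j}(-1)^{l-j}\binom lj\binom d{2l}\frac1\pi\int_{-\pi/2}^{\pi/2}R^{-kd}\Lambda^{2l}\,d\theta.$$
So $k^{-2j}\Gamma_j(x)$ is bounded uniformly in $x$ and in $k\le1/2$. The terms with $l>j$ contribute $O(k^{2j+2})$ to $\Gamma_j(x)$.

Fix $w\in(0,1/2)$ and choose $x=x_k$ with $G(x)=w$. Since $1/2-w\le c_kx$, we have $x\to\infty$ as $k\to0$. Hence $v/R\to\sin\theta$ and $\Lambda/k\to\theta$.

Next, $\cos^k\theta\le R^{-k}/K(x)\le1$. Polar coordinates in the plane give $2G(x)=\pi^{-1}\int R^{-k}\,d\theta$. Together these imply $R^{-k}\to2w$ for each $\theta$. By dominated convergence,
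$$k^{-2j}\,\Gamma_j(x_k)\longrightarrow\binom d{2j}\frac{\pi^{2j}}{2j+1}\,w^d.$$
Substitute $w=G(x)$ in (18) and use dominated convergence again. This proves the asymptotic formula, with
$$A_{N,d}=\binom Nd\int_0^{1/2}w^d\,|\psi'(w)|\,dw,$$
which is positive for $N\ge d+2$.

In particular, $\gamma_1>0$ for small $k$, all $\gamma_j$ tend to zero, and $\gamma_j/\gamma_1\to0$ for $j\ge2$. The optimality statements now follow from (5). ∎

### C.3. Computations for centrally symmetric distributions

*Proof of Proposition 1.* (a) The binomial theorem gives
$$\psi(w)=2^{1+d-N}\sum_{l\text{ even}}\binom{N-d}l(1-2w)^l.$$
Comparing (15) with (17), we obtain
$$\tilde h_N(t)=2^{1-N}\sum_{\substack{d\le n\le N\\ n-d\text{ even}}}\binom Nn\,\mathbb E[h(\mathrm S_n;t)].$$
Setting $t=0$ shows that the weights sum to $1-r_0$. By Stanley's theorem [18], every centrally symmetric simplicial $d$-polytope has $h_i\ge\binom di$. So $\tilde h_i\ge(1-r_0)\binom di$, and (16) finishes the proof.

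(b) Start from a cross-polytope and attach shallow pyramids to antipodal pairs of facets, $M-d$ times in succession. The result is a centrally symmetric simplicial polytope $Q$ with $2M$ vertices and $2^d+(d-1)(2M-2d)$ facets. Choose $\delta\in(0,1)$ so that multiplying its vertices by arbitrary factors in $[1-\delta,1]$ preserves its combinatorial type.

Let $X=U\xi+\epsilon Z$. Here $\xi$ is a uniformly chosen vertex of $Q$, $U$ is uniform on $[1-\delta,1]$, $Z$ is standard Gaussian, and the three are independent. Consider the event that $\mathrm H_N$ has the combinatorial type of $Q$ and that all samples other than its $2M$ vertices are interior. This is an open condition on the sample.

For $\epsilon=0$, the event holds almost surely once every vertex has been chosen. Its complement then has probability at most $2M(1-1/(2M))^N=o(N^{-d})$. For $\epsilon>0$ the distribution has a symmetric density, and $V_N,F_N\le N^d$ almost surely. Taking $N$ large and then $\epsilon>0$ small proves the claim. ∎
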